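# Almost Every Convex Problem Can Be Solved at the Speed of the Network: How Many Bits Are Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods with compressed messages converge linearly, at rates that deteriorate with the condition number of the problem and the spectral gap of the network. We show that at high accuracy neither quantity matters for generic problems. Take arbitrary smooth, strongly convex local functions on $\mathbb R^d$ and add a small random linear term to one of them. On a tree of diameter $D$ whose links carry $B\le P^{o(1)}$ bits per round, the optimal number of rounds to reach accuracy $2^{-P}$ is
$$(1+o(1))\max\Big\{\frac{dP}{B},\ \frac{2DP}{\log_2P}\Big\}.$$
The lower bound covers all protocols. Compression is therefore free exactly down to $(\log_2P)/(2D)$ bits per coordinate and round. On any graph with fixed bandwidth, edge connectivity determines the optimal linear rate within a factor of two. On trees, the upper bound extends to almost every translated and tilted convex problem, including nonsmooth and constrained ones.

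## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{i=1}^n f_i(x),\tag{1}$$
where the convex function $f_i$ is known only to node $i$ of a network. Each link carries $B$ bits per round in each direction. Every node must find the minimizer $x^\star$ to distance $\epsilon=2^{-P}$. Throughout, $P$ is an integer and $\log$ has base two.

For smooth, strongly convex functions with condition number $\kappa$, Kovalev et al. (2021) gave a compressed method that needs
$$O\big((\omega+\kappa\rho+\omega\kappa\rho_\infty)P\big)\tag{2}$$
rounds. Here $\omega$ is the variance parameter of the compressor, and $\rho,\rho_\infty$ are spectral parameters of the graph. When the terms containing $\omega$ are dominated, compression is *free*: it saves bits and costs no additional rounds.

That comparison is with one baseline, the primal-dual gradient method. It leaves open how far messages can be shortened before the *best* method slows down, and which terms of (2) are unavoidable. We answer these questions at high accuracy in the framework of smoothed analysis. An adversary chooses the functions, and the problem is then slightly perturbed at random. The contributions are as follows.

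- **(a)** We determine the optimal number of rounds on every tree, including the leading constant. This gives a sharp threshold for free compression. On general graphs the constant is sharp for large bandwidth and within a factor of two for small bandwidth (Theorem 1).
- **(b)** On every graph, $O(dP/B+DP/\log P)$ rounds suffice, plus a start-up cost independent of $P$. The condition number enters only that cost, and only through $\log\kappa$ (Theorem 2). No continuity of the Hessian is assumed.
- **(c)** On trees, the same bound holds for arbitrary closed convex functions, for almost all translations and linear perturbations (Theorem 3).
- **(d)** The lower bounds place no restriction on the form of the messages or on local computation.

## 2 Related Work

Tsitsiklis and Luo (1987) initiated the study of the bit complexity of (1). For two nodes they proved a lower bound of order $dP$. Their upper bounds nearly match it for constant $\kappa$, and are quadratic in $d$ and $P$ for general convex functions. Later bounds are due to Alistarh and Korhonen (2021) and Ghadiri et al. (2024). The round lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2017), which grow like $\sqrt\kappa P$, concern worst-case functions and restricted algorithms. They also need a dimension that grows with $P$.

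**Table 1.** Dependence on $P$ for smooth, strongly convex problems. The first three rows are worst-case bounds. The last row assumes a random perturbation.

| Method | Rounds | Communication per link and direction |
|---|---|---|
| Kovalev et al. (2021) | bound (2) | compressed vectors in each round |
| Scaman et al. (2017) | $O(D\sqrt\kappa P)$ | real vectors |
| Alistarh and Korhonen (2021), star | $O(\kappa P)$ | $O(d\kappa P\log\kappa)$ bits |
| **This paper**, trees | $(2+o(1))DP/\log P$ | $(1+o(1))\,dP$ bits |

**Quantization.** Linear convergence under compression was obtained for consensus by Koloskova et al. (2019), and for optimization by Kovalev et al. (2021) and Liu et al. (2021). Optimality results in other models include He et al. (2023) and Tyurin (2026). We borrow two devices. One is to transmit changes of a stored vector $h_i$, as in Mishchenko et al. (2019) and Kovalev et al. (2021). The other is to transmit residues of large numbers (Körner and Marton, 1979; Lu and De Sa, 2020).

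**Second-order methods.** Distributed Newton methods have local rates independent of $\kappa$ when Hessians are Lipschitz (Alimisis et al., 2021; Safaryan et al., 2022). Under comparable regularity, quasi-Newton methods converge like $k^{-k/2}$ (Rodomanov and Nesterov, 2021). We use the log-determinant potential from that literature (Byrd and Nocedal, 1989), but apply it to averages of a Hessian that may be discontinuous everywhere.

**Generic problems.** Smoothed analysis is due to Spielman and Teng (2004). Generic nondegeneracy of convex problems was studied by Drusvyatskiy and Lewis (2011). That Lipschitz maps are nearly affine at most scales is classical (Dorronsoro, 1985). Lemma 4 is a version in the local Hessian metric, with a tail bound in the style of John and Nirenberg (1961).

**Round lower bounds.** Our hard instance embeds pointer chasing (Nisan and Wigderson, 1993). Its analysis uses the partitions of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing.

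## 3 Setup

### 3.1 Regularity Assumptions

**Assumption 1.** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth, where $\kappa>1$, and $\|\nabla f_i(0)\|\le1$.

**Assumption 2 (random tilt).** After the functions are chosen, $c$ is drawn uniformly from $[-\sigma,\sigma]^d$, where $0<\sigma\le1$. Then $f_1$ is replaced by $f_1-\langle c,\cdot\rangle$.

From now on, $F$ and $x^\star$ refer to the perturbed problem. We have $\|x^\star\|\le1+\sqrt d$. The unperturbed gradient is $n\kappa$-Lipschitz and maps $x^\star$ to $c$. Hence every measurable set $S$ satisfies
$$\Pr[x^\star\in S]\le(n\kappa/2\sigma)^d\operatorname{vol}(S).\tag{3}$$

### 3.2 Optimization over Networks

The network is a known connected graph $G$ with $n\ge2$ nodes, diameter $D$ and edge connectivity $\lambda$. In one round, every node sends a $B$-bit string to each neighbor. Local computation is unrestricted.

Let $T^\star$ be the least $T$ for which some $T$-round protocol, possibly randomized, has the following property. For every choice of functions, with probability at least $1/2$, all nodes output a point within $\epsilon$ of $x^\star$. Limits are taken as $P\to\infty$ with $G,d,\kappa,\sigma$ fixed. The bandwidth $B$ may depend on $P$.

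### 3.3 Streams of Sums

Suppose that every $\tau$ rounds each node receives a vector in $\mathbb Z^d$ with entries bounded by $2^{p+2}$. A *$(p,\tau,\ell)$-adder* is a protocol that gives all nodes the sum of these vectors $\ell\tau$ rounds later.

**Example (adders).**

1. *Trees.* Across each directed edge, send the sum over the side of its tail. Use slots of $\tau$ rounds and send each partial sum as soon as it is available. This gives $\ell=D$ whenever $\tau B\ge d(p+s_0)$, where $s_0=\lceil\log n\rceil+4$.
2. *Flooding.* If $B\ge nd(p+4)$, forward every vector along shortest paths. This gives $\tau=1$ and $\ell=D$.
3. *One spanning tree.* Add along a breadth-first tree, least significant bits first, and stream the result back. This gives $\ell=1$ and $\tau=O(D+d(p+\log n)/B)$.
4. *Many spanning trees.* The theorem of Nash-Williams (1961) and Tutte (1961), applied to $G$ with doubled edges, gives $\lambda$ spanning trees that use each edge at most twice. Split each integer into $\lambda$ blocks of digits and add one block on each tree. This gives $\ell=1$ and $\tau=2dp/(\lambda B)+O_{G,d}(1)$.

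## 4 Algorithm

Each node approximates a local map by an affine one. The slopes are exchanged rarely and the intercepts are streamed. Wherever the approximation is good, the intercepts are much more accurate than the points at which they were computed. They can therefore travel across the network while the iteration continues, and only their new digits need to be sent.

Let $\Lambda$ be the least power of two above $C_0\,nd\log(nd\kappa P/\sigma)$, where $C_0$ is a large absolute constant. Then $2^\Lambda$ dominates all the polynomials in $n,d,\kappa,P,\Lambda$ that occur below. Put
$$W=\Lambda^5,\qquad r_j=2^{-jW},\qquad\beta=\Lambda^{11}/\sqrt P.$$
The positive integers $p$ and $\ell$ must satisfy
$$2^{p\ell}\le\sqrt P/\Lambda^{14}.\tag{4}$$
Write $Q_j(x)$ for the cube of the grid $r_j\mathbb Z^d$ that contains $x$.

> **Algorithm 1: Streaming intercepts**
>
> 1. Run the *slow method* until the error is at most $r_2$.
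> 2. For epochs $j=2,\dots,\lceil P/W\rceil-1$:
>    - **(a)** Exchange slopes. They define intercept maps $b_i$ and a linear map $\mathcal L$ (Option A or B). Let $w^0=\dots=w^\ell$ be the current iterate.
>    - **(b)** Put $e_k=2^{\Lambda-p(k-\ell)}r_j$ and $\delta_k=e_{k+\ell}/(4\Lambda)$. Let $N$ be the first index with $e_N\le2^{-\Lambda}r_{j+1}$.
>    - **(c)** *Fast phase.* For $k=0,\dots,N$, on every node $i$ in parallel:
>      - Average $b_i$ over $w_i^k+[-de_k,de_k]^d$ and round the result to $h_i^k\in\delta_k\mathbb Z^d$.
>      - If $k=0$, obtain $(\mathcal Lh^0)_i$ exactly.
>      - If $k\ge1$ and $\|h_i^k-h_i^{k-1}\|_\infty>4\delta_{k-1}$, raise a flag and reset $h_i^k=h_i^{k-1}$.
>      - If $k\ge1$, feed $(h_i^k-h_i^{k-1})/\delta_k$ to the network. After $\ell$ steps obtain $w_i^{k+\ell}$ with $\|w_i^{k+\ell}-(\mathcal Lh^k)_i\|_\infty\le e_{k+\ell}/2$.
>    - **(d)** If no flag was raised, adopt $w^N$. Otherwise run the slow method from the old iterate until the error is at most $r_{j+1}$.

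**Option A (gradients).** The nodes share an iterate $\hat x$, whose error is $\|\hat x-x^\star\|$. The Hessian of $f_i$ exists almost everywhere. Node $i$ computes its average $\bar H_i$ over $Q_{j-1}(\hat x)$ and announces a symmetric $H_i$ with $\bar H_i\preceq H_i\preceq\bar H_i+\beta I$. With $H=\sum_iH_i$, all nodes use the coordinates $w=H^{1/2}x$ and set
$$b_i(w)=H^{-1/2}\big(\nabla f_i(x)-H_ix\big),\qquad(\mathcal Lh)_i=-\sum_lh_l.$$
Thus
$$w-(\mathcal Lb(w))_i=H^{-1/2}\nabla F(x).\tag{5}$$
A $(p,\tau,\ell)$-adder delivers $w^{k+\ell}=\mathcal Lh^k$ exactly, with $\tau$ rounds per step. The slow method is the ellipsoid method.

**Option B (proximal maps).** Node $i$ keeps its own $w_i$ and uses $\phi_i=\operatorname{prox}_{f_i}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{nd}$ onto the consensus subspace, and put
$$g(w)=\Pi w+(I-2\Pi)\phi(w).$$
This is the Douglas–Rachford residual (Lions and Mercier, 1979). It vanishes exactly when all $\phi_i(w_i)$ equal one point $x$ and the subgradients $w_i-x$ sum to zero. The error is the distance to a zero $w^\star$ of $g$.

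Node $i$ rounds $w_i$ to $r_j\mathbb Z^d$. It announces $J_i$, the average Jacobian of $\phi_i$ over $Q_{j-1}(w_i)$, with entries rounded to multiples of $2^{-\Lambda}$. With $J=\operatorname{diag}(J_i)$, set
$$b_i(w_i)=\phi_i(w_i)-J_iw_i,\qquad\Gamma=\Pi+(I-2\Pi)J,\qquad\mathcal L=-\Gamma^{-1}(I-2\Pi).$$
Thus
$$w-\mathcal Lb(w)=\Gamma^{-1}g(w).\tag{6}$$
The slow method is $w\leftarrow w-g(w)$, and node $i$ outputs $\phi_i(w_i)$. Appendix A.2 describes how $\mathcal L$ is applied on a tree.

**Implementation details.** Outside the stream, all communication uses flooding with one-bit messages. We repeatedly use the following *residue rule*. Suppose the nodes hold integer vectors, and some integer combination of them is known to lie within $2^s$ of a public vector. Flooding their residues modulo $2^{s+2}$ reveals that combination in $O(n^2ds)$ rounds, however large the individual vectors are.

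## 5 Convergence Analysis

The proofs are in the appendices.

**Theorem 1 (optimal number of rounds).** *Let Assumptions 1 and 2 hold and let $1\le B\le P^{O(1)}$. On every graph,*
$$T^\star\ge(1-o(1))\max\Big\{\frac{dP}{\lambda B},\ \frac{2DP}{\log P+2\log B}\Big\}.\tag{7}$$
*Algorithm 1 with Option A is deterministic and always reaches accuracy $\epsilon$. With probability at least $1-P^{-2}$ over the tilt, its number of rounds is at most*

1. *$(1+o(1))\max\{dP/B,\ 2DP/\log P\}$ if $G$ is a tree;*
2. *$(2+o(1))DP/\log P$ on any graph, if $B/\log P\to\infty$;*
3. *$(2+o(1))dP/(\lambda B)$ on any graph, if $B/\log P\to0$.*

*In particular, for $B\le P^{o(1)}$ the first two bounds equal $(1+o(1))T^\star$.*

**Theorem 2 (non-asymptotic bound).** *Under Assumptions 1 and 2, on every graph and for all $B\ge1$ and $P\ge2$, accuracy $2^{-P}$ can be reached with probability at least $1-P^{-2}$ in*
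$$C\Big(\frac{dP}{B}+\frac{DP}{\log P}\Big)+\Big(nd\log\frac{2\kappa}{\sigma}\Big)^{C}$$
*rounds, where $C$ is an absolute constant.*

**Theorem 3 (arbitrary convex functions).** *Let $G$ be a tree and let $f_1^0,\dots,f_n^0:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Put $f_i(x)=f_i^0(x-a_i)-\langle c_i,x\rangle$. For Lebesgue-almost every $(a,c)\in\mathbb R^{2nd}$ the following holds. If (1) has a minimizer of finite value, that minimizer is unique, and for all large $P$, Option B reaches accuracy $2^{-P}$ in at most*
$$(1+o(1))\max\{dP/B,\ 2DP/\log P\}$$
*rounds. The algorithm needs no regularity parameter of the functions.*

**Compression for free.** On a tree, the threshold is
$$B^\star=\frac{d\log P}{2D}.$$
Between $B^\star$ and $P^{o(1)}$, bandwidth has no first-order effect on the number of rounds. Below $B^\star$, the number of rounds is inversely proportional to it. At the threshold, each link carries the minimal $(1+o(1))dP$ bits in each direction. By (7), full-precision messages with $B=\Theta(dP)$ save at most a factor $3+o(1)$ in rounds.

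**The linear rate.** For fixed $B$, the optimal number of correct binary digits gained per round is $B/d$ on a tree. On any graph it lies between $\lambda B/(2d)$ and $\lambda B/d$. For random sparsification, $d/B$ is proportional to $\omega+1$, so of the three terms in (2) only the first survives. In particular, a ring is asymptotically no slower than a star.

The failure probabilities in Theorem 1 are summable. Thus, for almost every tilt, the upper bounds hold for all large $P$. For two nodes, Theorem 3 attains the order $dP$ of the Tsitsiklis–Luo lower bound for almost every convex problem.

**Limitations.** Accuracy is measured for the perturbed problem, so these are not worst-case guarantees. The results concern high accuracy: the start-up cost in Theorem 2 is polynomial, but its degree is large. The nodes compute averages over cubes, and this local work is not counted. On graphs with cycles, the exact constant for $B=O(\log P)$ remains open.

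## A Convergence Proof

We first show that a gradient is nearly affine in almost all epochs.

Let $f$ be $1$-strongly convex and $\kappa$-smooth, and let $H_Q$ be the average of $\nabla^2f$ over a cube $Q$. A *test* for a grid cube $Q$ of side $r_{j-1}$ consists of a number $s\in[2^{-W/2}r_{j+1},\,2^{W/2}r_j]$ and a probability measure $\nu$ on $\{u:\|H_Q^{1/2}u\|\le s\}$. Attach at most $2W$ tests to each such cube.

A point $x$ is *flat in epoch $j$* if it is farther than $2^{W/2}r_j$ from the boundary of $Q=Q_{j-1}(x)$, and every test of $Q$ satisfies
$$\int\big\|H_Q^{-1/2}\big(\nabla f(x+u)-\nabla f(x)-H_Qu\big)\big\|\,d\nu(u)\le\beta s.\tag{8}$$

**Lemma 4 (most epochs are flat).** *In each unit grid cube, outside a set of volume $2^{-2\Lambda}$, every point is flat in all but $O(P/(n\Lambda^{15}))$ epochs.*

*Proof.* Write $H_t(x)=H_{Q_t(x)}$. For $x$ uniform in the unit cube, this is a martingale with values between $I$ and $\kappa I$. Fix $Q$ of side $r_{j-1}$, and put
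$$\Delta(y)=\|H_Q^{-1/2}H_{j+3}(y)H_Q^{-1/2}-I\|,\qquad\theta(Q)=\ln\det H_Q-\operatorname{avg}_Q\ln\det H_{j+3}.$$
The function $\psi(t)=t-\ln(1+t)$ is convex and increasing on $[0,\infty)$. It satisfies $\psi(|t|)\le\psi(t)$ for $t>-1$, and $\psi(t)\ge t^2/4$ on $[0,1]$. Summing over eigenvalues and using $\operatorname{avg}_QH_{j+3}=H_Q$ gives
$$\operatorname{avg}_Q\psi(\Delta)\le\theta(Q).\tag{9}$$

*One epoch.* Call $x\in Q$ *inner* if $Q_{j+2}(x)$ is farther than $2^{W/2}r_j$ from $\partial Q$. The other points fill a fraction at most $4d2^{-W/2}\le1/P$ of $Q$.

Let $x$ be inner, fix a test, and let $u$ be in the support of $\nu$, so that $\|u\|\le s$. For $x'$ uniform in $Q_{j+2}(x)$ and $t$ uniform in $[0,1]$,
$$\mathbb E\big[\nabla f(x'+u)-\nabla f(x')\big]=\mathbb E\big[\nabla^2f(x'+tu)\big]u.$$
The left side is within $2\kappa\sqrt d\,r_{j+2}$ of $\nabla f(x+u)-\nabla f(x)$. All but a fraction $2d2^{-W}$ of any translate of $Q_{j+2}(x)$ is tiled by grid cubes of side $r_{j+3}$. Replacing $\nabla^2f$ by $H_{j+3}$ therefore changes the right side by at most $2d\kappa2^{-W}s$. The two errors total at most $\beta s/2$. So the left side of (8) is at most $s(\beta/2+V(x))$, where
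$$V(x)=\mathbb E_{x',\,t,\,u\sim\nu}\,\Delta(x'+tu).$$

By Jensen's inequality, translation invariance and (9), the integral of $\psi(V)$ over the inner points is at most $\theta(Q)\operatorname{vol}(Q)$. Hence $V>\beta/2$ on a fraction at most $16\theta(Q)/\beta^2$ of $Q$.

Let $Z_j(x)$ indicate that $x$ is not inner or that $V(x)>\beta/2$ for some test. Then $Z_j(x)=0$ implies flatness, $Z_j$ is constant on grid cubes of side $r_{j+2}$, and
$$\operatorname{avg}_QZ_j\le1/P+32W\theta(Q)/\beta^2.$$

*All epochs.* Let $Q'$ be any grid cube, of side $r_t$ say. The averages of $\ln\det H_{t'}$ over $Q'$, for $t'\ge t$, are nonincreasing and lie in $[0,d\ln\kappa]$. Hence the averages over $Q'$ of $\theta(Q_{j-1}(x))$, for $j\ge t+1$, sum to at most $4d\ln\kappa$. This gives
$$\operatorname{avg}_{Q'}\sum_{j\ge t-1}Z_j\le A:=3+128\,Wd\ln\kappa/\beta^2=O\big(P/(n\Lambda^{16})\big).$$

Reveal $Q_0(x),Q_1(x),\dots$ in order. Once $Q_t(x)$ is revealed, all $Z_j$ with $j\le t-2$ are known. Whenever their count reaches a multiple of $\lceil2A\rceil$, Markov's inequality shows that it reaches the next multiple with conditional probability at most $1/2$. So it reaches $2\Lambda\lceil2A\rceil$ with probability at most $2^{-2\Lambda}$. ∎

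**Lemma 5 (fast phase).** *Suppose that $w^\star=\mathcal Lb(w^\star)$, that $\|\mathcal L\|_{\infty\to\infty}\le\Lambda$, that each $b_i$ is $(\kappa+1)$-Lipschitz, and that $\|w^0-w^\star\|_\infty\le e_\ell$.*

*(i) If no flag is raised, then $\|w^N-\mathcal Lb(w^N)\|_\infty\le6\Lambda\kappa d^{3/2}e_N$.*

*(ii) No flag is raised if, for all $i$ and all $k\le N$,*
$$\operatorname{avg}_{\|u\|_\infty\le(d+1)e_k}\|b_i(w_i^\star+u)-b_i(w_i^\star)\|\le9\beta d^{3/2}e_k.\tag{10}$$

*Proof.* (i) Summing increments gives $\|h^N-h^{N-\ell}\|_\infty\le8\delta_{N-\ell}=2e_N/\Lambda$. Thus $\|w^N-\mathcal Lh^N\|_\infty\le5e_N/2$. Also $\|h^N-b(w^N)\|_\infty\le\delta_N+(\kappa+1)d^{3/2}e_N$. The triangle inequality gives the claim.

(ii) By (4), $\beta2^{p\ell}\le\Lambda^{-3}$, so the right side of (10) is at most $\delta_k/3$. We prove $\|w^k-w^\star\|_\infty\le e_k$ by induction. It holds for $k\le\ell$.

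Given the bound for $k$, the cube used by node $i$ lies in $w_i^\star+[-(d+1)e_k,(d+1)e_k]^d$ and has more than a third of its volume. By (10), after rounding, $\|h^k-b(w^\star)\|_\infty\le2\delta_k$. Together with the same bound for $k-1$, this shows that no flag is raised at step $k$. For $k\ge1$ we also get
$$\|w^{k+\ell}-w^\star\|_\infty\le2\Lambda\delta_k+e_{k+\ell}/2=e_{k+\ell}.\qquad∎$$

### A.1 Option A

**Lemma 6 (slow method, Option A).** *Given a public point $\hat x$ within $r$ of $x^\star$, and $r'\le r$ with $\log(r/r')=O(W)$, the nodes can find a public point within $r'$ of $x^\star$ in $O(\Lambda^{13})$ rounds.*

*Proof.* Run the ellipsoid method from the ball of radius $2r$ around $\hat x$. If the center $y$ leaves this ball, cut in the direction $y-\hat x$. Otherwise $\|\nabla F(y)\|\le3n\kappa r$. The residue rule, applied to rounded local gradients, then gives $\tilde g$ with $\|\tilde g-\nabla F(y)\|\le\zeta:=r'/(8n\kappa)$ in $O(n^2dW)$ rounds.

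If $\|\tilde g\|\le r'/2$, stop. Strong convexity gives $\|y-x^\star\|\le r'$.

Otherwise $t:=\|y-x^\star\|\ge2\zeta$. Then $\langle\tilde g,y-x^\star\rangle\ge t^2/2$ and $\|\tilde g\|\le2n\kappa t$. Cutting with $\tilde g$ therefore preserves the ball of radius $\zeta/(2n\kappa)$ around $x^\star$.

Each cut multiplies the volume by at most $e^{-1/(2d+2)}$. The method thus stops after $O(d^2W)$ cuts, for a total of $O(n^2d^3W^2)=O(\Lambda^{13})$ rounds. ∎

**Proposition 7 (convergence of Algorithm 1, Option A).** *With a $(p,\tau,\ell)$-adder satisfying (4), the output is always within $\epsilon$ of $x^\star$. With probability at least $1-2^{-\Lambda}$, the number of rounds is at most*
$$(1+3\Lambda^{-4})\,\frac{\tau P}{p}+O\Big(\frac P{\Lambda^2}\Big),\tag{11}$$
*where the implied constant is absolute.*

*Proof. Correctness.* We have $I\preceq H\preceq2n\kappa I$. If epoch $j$ starts with error at most $r_j$, the hypotheses of Lemma 5 hold. If no flag is raised, Lemma 5(i), identity (5) and strong convexity bound the new error by $2^\Lambda e_N\le r_{j+1}$. Otherwise Lemma 6 gives the same bound.

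*Flags.* Apply Lemma 4 to each $f_i$. For $k\le N$, use the test with $s=3d^{3/2}e_k$ in which $\nu$ is the law of $H^{-1/2}u$, with $u$ uniform on $\{\|u\|_\infty\le(d+1)e_k\}$. These are valid tests because $\bar H_i\preceq H$. They depend on the cube and the epoch but not on $c$, since a tilt does not change Hessians.

Suppose $x^\star$ is flat in epoch $j$ for all the $f_i$. Then $\hat x$ and $x^\star$ lie in the same cube. By (8) and $H\succeq\bar H_i$, the left side of (10) is at most $\beta s$, plus $\beta s$ for the rounding of $\bar H_i$. So no flag is raised.

The point $x^\star$ lies in one of at most $(6\sqrt d)^d$ unit cubes. By (3), it lies in an exceptional set of Lemma 4 with probability at most
$$n(6\sqrt d)^d(n\kappa/2\sigma)^d\,2^{-2\Lambda}\le2^{-\Lambda}.$$
Otherwise only $O(P/\Lambda^{15})$ epochs raise a flag.

*Cost.* By (4), $P\ge\Lambda^{28}$. So the initial run of the slow method and the flagged epochs together cost $O(P/\Lambda^2)$ rounds.

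There are at most $P/W$ epochs. In each, the slopes have $O(\Lambda)$ bits per entry. By (5), $\mathcal Lh^0$ is within $2^{O(\Lambda)}\delta_0$ of the public point $w^0$, so the residue rule computes it. Slopes, $\mathcal Lh^0$ and flags thus cost $O(\Lambda^3)$ rounds per epoch and $O(P/\Lambda^2)$ in total. Finally, each stream takes at most $N\tau\le(W+3\Lambda)\tau/p$ rounds. ∎

**Proof of the upper bounds in Theorem 1.** Here $\Lambda=\Theta(\log P)$ and $2^{-\Lambda}\le P^{-2}$. The last term of (11) is negligible in all three cases. Put
$$p_0=\Big\lfloor\frac{\frac12\log P-14\log\Lambda}{D}\Big\rfloor=(1-o(1))\frac{\log P}{2D}.$$
On a tree, use adder 1. If $B\ge d(p_0+s_0)$, take $p=p_0$ and $\tau=1$. Otherwise take $\tau=\lfloor d(p_0+s_0)/B\rfloor$ and $p=\lfloor\tau B/d\rfloor-s_0$. Then $p_0/3\le p\le p_0$ for large $P$, and $\tau/p=(1+o(1))d/B$. This argument only needs $s_0=o(\log P)$.

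For the second bound, use adder 2 with $p=p_0$. For the third, use adder 4 with $p=\lfloor\frac14\log P\rfloor$. ∎

**Proof of Theorem 2.** Let $P_0=\lceil(nd\log(2\kappa/\sigma))^{C'}\rceil$ with $C'$ a large constant. For $P\ge P_0$ we have $\Lambda^{14}\le P^{1/4}$. Apply Proposition 7 with adder 3 and $p=\lfloor\frac14\log P\rfloor\ge\log n$. For smaller $P$, run the algorithm with $P_0$ in place of $P$. ∎

### A.2 Option B

Use $\kappa=2$ and $\sigma=1$ in the definition of $\Lambda$. The map $I+\phi_i$ is the gradient of a $1$-strongly convex, $2$-smooth function. Apply Lemma 4 to that function with the tests $s=3d^{3/2}e_k$ and $\nu$ uniform on $\{\|u\|_\infty\le(d+1)e_k\}$. If $w_i^\star$ is flat, the left side of (10) is at most $(\sqrt2+1)\beta s$, so (10) holds.

Call $w\in\mathbb R^{nd}$ *regular* if three conditions hold:

- each $\phi_i$ is differentiable at $w_i$;
- the Jacobian of $g$ at $w$ is invertible;
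- for all large $P$ and all admissible $p,\ell$, no $w_i$ lies in its exceptional set from Lemma 4.

**Lemma 8 (generic regularity).** *For almost every $(a,c)$, if (1) has a minimizer of finite value, then that minimizer is unique and $g$ has exactly one zero $w^\star$. This zero is regular, and there is $K<\infty$ with*
$$\|w-w^\star\|\le K\|g(w)\|\qquad\text{whenever }\|w-w^\star\|\le\|w^\star\|+1.\tag{12}$$

*Proof.* The translations $a$ for which (1) is feasible form a convex set, whose boundary is null. In its interior, the relative interiors of the domains of the $f_i$ intersect, so subdifferentials add (Rockafellar, 1970, Corollary 6.6.2 and Theorem 23.8). Every minimizer then comes from a zero of $g$.

Put $t=c-a$. Then $\phi_i(w_i)=a_i+\operatorname{prox}_{f_i^0}(w_i+t_i)$. Hence $g=g^t+(I-2\Pi)a$, where $g^t$ is independent of $a$ for fixed $t$. Regularity depends only on $(w,t)$.

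The first condition fails on a null set of pairs $(w,t)$, by Rademacher's theorem. So does the third, by Lemma 4, the Borel–Cantelli lemma and Fubini's theorem. Consider the Lipschitz map
$$(w,t)\mapsto\big(-(I-2\Pi)g^t(w),\,t\big).$$
Its Jacobian determinant vanishes almost everywhere on the set of irregular pairs. By the area formula, the image of that set is null. Since $(I-2\Pi)^2=I$, it follows that for almost every $(a,t)$, all zeros of $g$ are regular, and hence isolated.

The map $I-2g=(I-2\Pi)(I-2\phi)$ is nonexpansive, so the zeros of $g$ form a convex set. There is therefore only one. Inequality (12) holds near $w^\star$ because the Jacobian is invertible, and on the rest of the ball by compactness. ∎

**Proof of Theorem 3.** Fix an instance as in Lemma 8. Since $\Lambda\to\infty$, it eventually exceeds every constant that depends on the instance.

*Slopes.* Each column of an average Jacobian over a cube is an average of difference quotients between opposite faces. The cubes used have side at most $r_1\to0$, and their distance from $w_i^\star$ is less than their side. Differentiability at $w_i^\star$ therefore gives $J_i\to D\phi_i(w_i^\star)$, uniformly over the epochs. So $\Gamma$ is invertible and $\|\mathcal L\|=O(1)$ for large $P$.

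*Slow method.* Since $I-2g$ is nonexpansive, (12) gives
$$\|w-g(w)-w^\star\|^2\le\|w-w^\star\|^2-\|g(w)\|^2\le(1-1/\Lambda)\|w-w^\star\|^2.$$
To go from error $r$ to error $r'$, perform $O(\Lambda W)$ iterations with $g$ computed to accuracy $r'/(4\Lambda)$. The first run starts at $w=0$ with $r=\Lambda$. The iterates stay in the ball of (12).

Each block of $ng(w)$ is an integer combination of the local vectors $w_l$ and $\phi_l(w_l)$, and has norm at most $nr$. The residue rule computes it to the required accuracy in $O(n^2dW)$ rounds. A run thus costs $O(\Lambda^{13})$ rounds.

*Start and end of an epoch.* We have
$$\mathcal Lh^0=w^0-\Gamma^{-1}\big[\Pi w^0+(I-2\Pi)(Jw^0+h^0)\big].$$
The bracket equals $g(w^0)+(I-2\Pi)(h^0-b(w^0))$, so its norm is at most $2^{O(\Lambda)}r_j$. The local vectors in it lie in $2^{-\Lambda}r_j\mathbb Z^d$. The residue rule therefore computes it exactly in $O(\Lambda^3)$ rounds.

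If no flag is raised, then $w^N$ is within $2^{O(\Lambda)}r_j\le1$ of $w^\star$. Lemma 5(i), (6) and (12) then give $\|w^N-w^\star\|\le r_{j+1}$.

*Applying $\mathcal L$ with $d$ numbers per link.* For a directed edge $(i,i')$, let $S$ be the side of the tree containing $i$, and let $S'$ be the other side. We claim that the block $\mathcal L_{S',S}$ has rank at most $d$.

If $v$ is supported on $S$ and $z=\mathcal Lv$, then $(I-\Pi)(Jz+v)=0$. So $J_lz_l$ is the same for all $l\in S'$. These are $(|S'|-1)d$ linear equations on $z_{S'}$. They are independent, because $(I-\Pi)J=(I-\Pi)\Gamma$ maps onto the range of $I-\Pi$. This proves the claim.

Choose a matrix $U_{ii'}$ with $d$ orthonormal columns whose span contains the range of $\mathcal L_{S',S}$. The messages $m_{ii'}=U_{ii'}^\top\mathcal L_{S',S}v_S\in\mathbb R^d$ satisfy
$$m_{ii'}=U_{ii'}^\top\Big(\mathcal L_{S',i}v_i+\sum_{l\sim i,\ l\ne i'}(U_{li}m_{li})_{S'}\Big),\qquad(\mathcal Lv)_i=\mathcal L_{ii}v_i+\sum_{l\sim i}(U_{li}m_{li})_i.$$
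Run this recursion for $v=h^k-h^0$ on the schedule of adder 1, rounding each message to $\delta_k\mathbb Z^d$. Incoming errors pass only through contractions. Every message and output therefore has error at most $n\sqrt d\,\delta_k\le e_{k+\ell}/2$.

Consecutive messages on an edge differ by at most $\Lambda^2\delta_{k-1}$. Sending their differences takes $d(p+s_0)$ bits, where now $s_0=2\log\Lambda+2=o(\log P)$.

*Conclusion.* By regularity and Lemma 5(ii), only $O(P/\Lambda^{15})$ epochs raise a flag. So (11) holds, and the choice of $p$ and $\tau$ made for trees in Appendix A.1 completes the proof. ∎

## B Lower Bound

### B.1 Bandwidth

Fix any admissible functions, the random coins of the protocol, and a cut of $\lambda$ edges. A node on the side that does not contain node 1 has at most $2^{\lambda BT}$ possible outputs. By (3), it succeeds with probability at most $2^{\lambda BT}(n\kappa\epsilon/\sigma)^d$. Hence
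$$T^\star\ge\frac{d\,(P-\log(n\kappa/\sigma))-1}{\lambda B}.$$
This is the first term of (7). It holds even if the unperturbed functions are public.

### B.2 Latency

Choose two nodes at distance $D$, called Alice and Bob. Their functions contain small random features at alternating scales. Fix $\gamma\in(0,1)$ and put
$$m=\lceil BP^\gamma\rceil,\qquad M=2\lceil mP^{1/2+\gamma}\rceil,\qquad L=\lfloor P/\log M\rfloor-2,\qquad q=\lceil2/\gamma\rceil.$$
Implied constants may depend on $G,\kappa,\sigma,\gamma$.

**The functions.** Partition $[-1,1]$ into intervals of length $M^{-j}$, said to have *level* $j$. For $1\le j\le L$, give each interval $I$ of level $j$ an independent label $\theta_I$, uniform in $\{1/m,2/m,\dots,1\}$. Its *tent* is the function equal to $P^{-1/2}\theta_I\operatorname{dist}(t,\partial I)$ on $I$ and to zero elsewhere. Alice owns the odd levels and Bob the even levels.

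Let $\eta=(\kappa-1)/(2n(\kappa+1))$. Each player $i$ forms a function $v_i$ by adding their own tents, level by level. The tent on $I$ is *omitted* if the sum so far has slope exceeding $\eta-P^{-1/2}$ in absolute value on $I$. That slope is constant on $I$ because $M$ is even. Thus $|v_i'|\le\eta$. For all other nodes, let $v_i=0$. Define
$$f_i(x)=\frac{\kappa+1}2\Big(\frac12\|x\|^2+n\int_0^{x_1}v_i(t)\,dt\Big).$$
These functions satisfy Assumption 1.

Put $u(t)=t+\sum_iv_i(t)$, so that $1/2\le u'\le3/2$. The first coordinate $t^\star$ of $x^\star$ lies in $[-1,1]$ and solves $u(t^\star)=y$, where $y$ is the first coordinate of $2c/(n(\kappa+1))$. For every choice of labels, $t^\star$ has density $O(1)$. Let $I_1\supset\dots\supset I_{L+1}$ be the intervals that contain it.

Call an interval of level $j\ge2$ *central* if its distance from the boundary of its parent is at least $P^{-\gamma}M^{-(j-1)}$. Intervals of level 1 count as central. An interval is *typical* if it is central and has no $q$ consecutive noncentral ancestors.

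**Lemma 9 (the path to the solution).** *With probability $1-o(1)$, all of the following hold:*

- *no tent on $I_1,\dots,I_L$ is omitted;*
- *all but $o(L)$ of these intervals are typical;*
- *$I_{L+1}$ is typical, and $t^\star$ is farther than $\epsilon$ from its endpoints.*

*Proof.* Fix the labels. By the density bound, it suffices to treat a uniform $t^\star$.

The successive slopes of either player at $t^\star$ form a martingale with increments at most $P^{-1/2}$. By Kolmogorov's maximal inequality, an omission has probability $O(L/P)=o(1)$.

The events that $I_j$ is noncentral are independent across levels, and each has probability at most $4P^{-\gamma}$. Their expected number is $O(LP^{-\gamma})$, and a run of length $q$ has probability $O(LP^{-2})$. Finally, $\epsilon\le M^{-(L+2)}$. ∎

**Reduction to two players.** Make $c$ and the coins public. Split a $T$-round protocol into $R=\lceil T/D\rceil$ blocks of $D$ rounds. In *exchange* $k$, both players publish all messages that their nodes send in block $k$. This is at most $b=nDB$ bits each.

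Information needs $D$ rounds to pass between the two nodes. A player's messages in exchange $k$ therefore depend only on their own labels and on earlier exchanges. We show that $R\ge(1-o(1))L$, and may assume $R\le L$.

We let the players publish additional information, which *fixes* some labels. The remaining labels are *free*. A set $X$ of label assignments, constant on the fixed labels, is *spread* if every assignment to a set $S$ of free labels has probability at most $(2/m)^{|S|}$ under the uniform law on $X$.

**Lemma 10 (spreading; after Göös et al., 2017).** *The exchanges can be extended so that, after each one, the players' labels are conditionally independent and uniform on spread sets. The expected total number of fixed labels is at most $2R(b+2)$.*

*Proof.* After sending a message, a player partitions their set $X$ of consistent assignments as follows. Take a maximal set $S$ of free labels that has an assignment of probability at least $(2/m)^{|S|}$. The empty set always qualifies. Split off the elements with that assignment, and declare $S$ fixed in this part. By maximality, the part is spread. Repeat with the remainder.

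The player publishes which part contains their input. This depends only on their own labels and on earlier exchanges, so the product structure is preserved.

Consider the nonnegative quantity $\log(m^{\#\text{free}}/|X|)$, which is initially zero. A message raises its expectation by at most $b$. Publishing a part changes it by at most $\log(1/\pi)-|S|$, where $\pi$ is the fraction of $X$ that remained just before this part was split off. Since
$$\mathbb E\log(1/\pi)\le\int_0^1\log(1/z)\,dz<2,$$
summing over exchanges and players proves the bound. ∎

A player *names* an interval at time $k$ if they fix its label in exchange $k$. At time $R+1$, each player also names the interval of level $L+1$, if any, that contains the first coordinate of their output. A naming at time $k$ is *premature* if some ancestor owned by the other player was still free after exchange $k-1$.

**Lemma 11 (premature guesses miss).** *Suppose a player prematurely names a typical interval $I$ at time $k$. Condition on that player's labels and the first $k-1$ exchanges. Then the probability that $t^\star\in I$ and no ancestor's tent is omitted is at most $2^q/m$.*

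*Proof.* Let $I^0$ be the largest ancestor that is owned by the other player and is free. Let $I'$ be the first central interval strictly below $I^0$ on the way to $I$. Denote its level by $j$ and its left endpoint by $t'$. Let $S$ be the set of the other player's free labels on the ancestors of $I'$. Typicality gives $1\le|S|\le q$.

All tents of level at least $j$ vanish at $t'$. So the event in question implies
$$0\le y-t'-P^{-1/2}\sum_{I''\supsetneq I'}\theta_{I''}\operatorname{dist}(t',\partial I'')\le\tfrac32M^{-j}.\tag{13}$$
Only the labels in $S$ are random here. Since $I'$ is central, changing $\theta_{I^0}$ moves the middle expression by at least
$$P^{-1/2}\,m^{-1}\,P^{-\gamma}M^{-(j-1)}\ge2M^{-j}.$$
Hence at most $m^{|S|-1}$ assignments to $S$ satisfy (13). The other player's set is spread, so each has probability at most $(2/m)^{|S|}$. ∎

**Proof of the second term of (7).** Restrict to the event that no tent on $I_1,\dots,I_L$ is omitted. By Lemmas 10 and 11, the expected number of typical $I_j$, $j\le L$, that are named prematurely is at most
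$$2R(b+2)\,2^q/m=O(LP^{-\gamma}).$$
By Lemma 11, the probability that $I_{L+1}$ is typical and named prematurely is $O(1/m)$.

Now suppose the protocol succeeds with probability at least $1/2$. With Lemma 9 and Markov's inequality, the following holds with probability at least $1/2-o(1)$. Both players name $I_{L+1}$, and neither does so prematurely. Every $I_j$ with $j\le L$ is therefore fixed at some time $k_j\le R$. Moreover, only $o(L)$ of these namings are premature.

If neither $I_{j-1}$ nor $I_j$ is named prematurely, then $k_j>k_{j'}$ for all $j'<j$. For $j'$ of the opposite parity to $j$, this is the definition. For $j'$ of the same parity, it follows from $k_j>k_{j-1}>k_{j'}$.

So the sequence $(k_j)$ takes $L-o(L)$ distinct values, and $R\ge(1-o(1))L$. Since $T>D(R-1)$,
$$T^\star\ge(1-o(1))\frac{DP}{(\frac12+2\gamma)\log P+\log B}.$$
As $\gamma>0$ was arbitrary, this proves (7) and completes the proof of Theorem 1. ∎
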